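# Exceptional parameter sets of resolvent inclusions involving $h$-maximal monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monotone mapping $M$ on a real Hilbert space $H$ is $h$-maximal monotone if $h+\rho M$ is onto for every $\rho>0$. For $h=I$, one value of $\rho$ is enough. Assuming that $h:H\to H$ is continuous and monotone and that $M$ is maximal monotone, we determine the possible sets $E$ of values at which $h+\rho M$ is not onto. If $H$ is separable and $\dim H\ge2$, they are exactly the $F_\sigma$ subsets of $(0,\infty)$, and each occurs with $h$ and $M$ Lipschitz, strictly monotone bijections. If $H$ has infinite Hilbert dimension $\kappa$, they are exactly the unions of at most $\kappa$ closed sets. If $H=\mathbb R^d$ and both mappings are odd, then $E$ is $(0,\infty)$ or has at most $\lfloor d/2\rfloor$ points, and this bound is attained. We also characterize the continuous monotone $h$ for which one value of $\rho$ is enough for every $M$.

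*MSC:* 47H05; 47J22; 49J40; 49J53

*Keywords:* $h$-maximal monotone mapping; Resolvent operator; Exceptional set; Sensitivity analysis

## 1. Introduction

Resolvent operators turn variational inclusions into fixed point problems, and much of the existence and sensitivity theory of such inclusions depends on them. The starting point is Minty's theorem [13]: a monotone mapping $M$ is maximal if and only if $I+\rho M$ is onto for some $\rho>0$, and it is then onto for all $\rho>0$.

Fang and Huang [11] replaced $I$ by a mapping $h$ and required $h+\rho M$ to be onto for all $\rho>0$. Ding [9] called such mappings $h$-maximal monotone and used them in the sensitivity analysis of parametric quasi-variational inclusions. The resolvent is introduced in [9, Remark 2.1] for strictly monotone $h$, and the fixed point reformulation [9, Theorem 3.1] uses only one value of $\rho$. It is therefore natural to ask whether one value implies the others and, if not, which sets of values can fail.

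The surjectivity of a sum of monotone mappings has been studied extensively. Brézis and Haraux [7] described the range of a sum under a rectangularity assumption; see Pennanen [15] and Bùi [8] for extensions. Martínez-Legaz [12] proved that $h+M$ is onto for every maximal monotone $M$ when $h$ is maximal monotone with a finite Fitzpatrick function. Bauschke, Wang and Yao [3] based a theory of general resolvents on this result. Boţ and Grad [6] characterized the surjectivity of a given sum through representative functions. In the settings of [3,12] no value of $\rho$ fails, and under rectangularity either none fails or all do (see Proposition 5.1). To our knowledge, the set of failing values has not been described in general.

In this paper we describe this *exceptional set* for continuous monotone $h$ and maximal monotone $M$ on any real Hilbert space. We first show that solvability near a given right-hand side is stable under changes of $\rho$. It follows that the exceptional set is $F_\sigma$ in every separable space. Theorem 4.1 shows that there is no other restriction when $\dim H\ge2$, and also settles the nonseparable case. For example, in the plane $h+\rho M$ can be onto exactly for irrational $\rho$, while in no separable space can it be onto exactly for rational $\rho$. Theorem 4.2 shows that odd mappings on $\mathbb R^d$ have the same exceptional sets as matrices. Theorem 5.1 gives a necessary and sufficient condition on $h$ for one value of $\rho$ to suffice for every $M$, and shows that it is enough to test bounded linear $M$.

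## 2. Preliminaries

Let $H\neq\{0\}$ be a real Hilbert space. We write $\operatorname{gra}A$, $\operatorname{dom}A$ and $\operatorname{ran}A$ for the graph, domain and range of $A:H\to2^H$, and $\rightharpoonup$ for weak convergence. The dimension of $H$ is its Hilbert dimension.

**Definition 2.1.** A mapping $A:H\to 2^H$ is

(i) *monotone* if $\langle a-b,x-y\rangle\ge0$ for all $(x,a),(y,b)\in\operatorname{gra}A$, and *strictly monotone* if, in addition, the inequality is strict for $x\ne y$;

(ii) *maximal monotone* if it is monotone and has no proper monotone extension;

(iii) *rectangular* if it is monotone and $\inf_{(x,a)\in\operatorname{gra}A}\langle a-b,x-y\rangle>-\infty$ for all $y\in\operatorname{dom}A$ and $b\in\operatorname{ran}A$;

(iv) *odd* if $A(-x)=-A(x)$ for all $x$.

**Lemma 2.1** (Minty [13], Rockafellar [16]; see [2]). *Let $A$ be maximal monotone.*

(i) *$\varepsilon I+A$ is onto for every $\varepsilon>0$.*

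(ii) *If $a_n\in A(x_n)$, $x_n\rightharpoonup x$ and $a_n\to a$, then $a\in A(x)$.*

(iii) *If $h:H\to H$ is continuous and monotone, then $h$ and $h+A$ are maximal monotone.*

By a *pair* $(h,M)$ we mean a continuous monotone mapping $h:H\to H$ together with a maximal monotone mapping $M:H\to2^H$. We consider the parametric inclusion

$$\text{for }(\rho,w)\in(0,\infty)\times H,\quad\text{find }x\in H\text{ such that }w\in h(x)+\rho M(x).\tag{2.1}$$

Its solution set is denoted by $S(\rho,w)$. If $h$ is strictly monotone, there is at most one solution, namely the resolvent $R^h_{M,\rho}(w)$.

**Definition 2.2.** The *exceptional set* of the pair is
$$E(h,M)=\{\rho>0:\operatorname{ran}(h+\rho M)\ne H\}.$$
Thus $M$ is $h$-maximal monotone in the sense of [9,11] exactly when $E(h,M)=\emptyset$.

**Remark 2.1.** For strictly monotone $h$, nothing is lost by assuming that $M$ is maximal. Suppose that $M$ is monotone and that $h+\rho M$ is onto for one $\rho$. If $(y,m)$ is monotonically related to $\operatorname{gra}M$, write $h(y)+\rho m=h(x)+\rho m'$ with $m'\in M(x)$. Then $\langle h(y)-h(x),y-x\rangle\le0$, so $x=y$ and $m=m'$.

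### 2.1. Special cases

(I) If $h$ is strongly monotone with constant $r$, as in [9, Theorem 3.3], then $E(h,M)=\emptyset$. This follows from Lemma 2.1 applied to $rI+(h-rI+\rho M)$.

(II) If $M=\partial\varphi$ with $\varphi$ proper, convex and lower semicontinuous, then (2.1) is a mixed variational inequality. In this case $M$ is rectangular [7], and Proposition 5.1 applies.

(III) If $h$ and $M$ are monotone $d\times d$ matrices, then $\det(h+\rho M)$ is a polynomial of degree at most $d$ that is nonnegative on $(0,\infty)$. Hence $E(h,M)$ is $(0,\infty)$ or has at most $d/2$ points.

### 2.2. Barriers and flat sequences

For a sequence $(x_n)$ with $\|x_n\|\to\infty$, we always write
$$t_n=\|x_n\|,\qquad u_n=x_n/t_n,\qquad v_n=h(x_n)/t_n .$$
If $A$ is monotone and $a_n\in A(x_n)$, then
$$\langle u_n,a\rangle+\langle a_n/t_n,y\rangle\le\langle a_n,u_n\rangle+\langle a,y\rangle/t_n\qquad\forall (y,a)\in\operatorname{gra}A.\tag{2.2}$$

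**Definition 2.3.** A point $(u,v)\in H\times H$ is a *barrier* of $A$ if
$$\sup\{\langle u,a\rangle+\langle v,y\rangle:(y,a)\in\operatorname{gra}A\}<\infty .$$
We denote by $\mathcal N(A)$ the set of barriers with $\langle u,v\rangle=0$.

The barriers form a convex cone. If $\operatorname{dom}A=H$, then $(0,v)$ is a barrier only for $v=0$. The barriers of a bounded linear operator $L$ are the points $(u,-L^*u)$.

**Definition 2.4.** A sequence $(x_n)$ is *flat* for $h$ if $t_n\to\infty$, $u_n\rightharpoonup0$ and $\langle h(x_n),u_n\rangle\to0$.

There are no flat sequences in finite dimension.

**Lemma 2.2.** *Every barrier $(u,v)$ of a maximal monotone mapping $A$ satisfies $\langle u,v\rangle\le0$.*

**Proof.** Fix $(y_0,a_0)\in\operatorname{gra}A$. For $\tau>0$, choose $(y,a)\in\operatorname{gra}A$ with $y+a=y_0+a_0+\tau(u+v)$. Put $e=(y-y_0)-(a-a_0)$. Monotonicity gives $\|e\|\le\tau\|u+v\|$, so
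$$2\langle u,a-a_0\rangle+2\langle v,y-y_0\rangle=\tau\|u+v\|^2-\langle u-v,e\rangle\ge\tau\|u+v\|\,(\|u+v\|-\|u-v\|).$$
The left side is bounded above independently of $\tau$. Hence $\|u+v\|\le\|u-v\|$. □

The next two lemmas adapt the regularization and uniform boundedness argument of Brézis and Haraux [7].

**Lemma 2.3.** *Let $A$ be maximal monotone, $a^0\in A(z)$ and $w\notin\operatorname{ran}A$. There are points $(x,c)\in\operatorname{gra}A$ with $\|x\|$ arbitrarily large such that*
$$\langle c-w,x\rangle\le0,\qquad\|c-w\|\le\|w-a^0\|+2\|z\| .$$

**Proof.** For $0<\varepsilon\le1$, choose $x_\varepsilon$ with $c_\varepsilon=w-\varepsilon x_\varepsilon\in A(x_\varepsilon)$. Monotonicity gives
$$\varepsilon\|x_\varepsilon-z\|^2\le\langle w-a^0-\varepsilon z,x_\varepsilon-z\rangle,$$
so $(x_\varepsilon,c_\varepsilon)$ satisfies both inequalities. If the $x_\varepsilon$ were bounded, then $c_\varepsilon\to w$ as $\varepsilon\to0$, and Lemma 2.1(ii) would give $w\in\operatorname{ran}A$. □

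**Lemma 2.4.** *Let $A$ be monotone and $a_n\in A(x_n)$. If $t_n\to\infty$, $\|a_n\|=o(t_n)$ and $\limsup\langle a_n-w,u_n\rangle\le0$, then $w\notin\operatorname{int}\operatorname{ran}A$.*

**Proof.** Put $s_n=1+\|a_n\|+\max\{0,\langle a_n-w,x_n\rangle\}$, so that $s_n=o(t_n)$. By (2.2),
$$\langle a-w,x_n/s_n\rangle\le1+\|y\|+|\langle a,y\rangle|\qquad\forall(y,a)\in\operatorname{gra}A .$$
If $\operatorname{ran}A$ contained a ball around $w$, then $(x_n/s_n)$ would be weakly bounded, hence bounded. This contradicts $s_n=o(t_n)$. □

**Lemma 2.5.** *Let $(h,M)$ be a pair.*

(i) *Suppose that $\rho_n\to\rho>0$, $m_n\in M(x_n)$, and $c_n=h(x_n)+\rho_nm_n$ is bounded. Then $\|h(x_n)\|$, $\|m_n\|$, $|\langle h(x_n),x_n\rangle|$ and $|\langle m_n,x_n\rangle|$ are all $O(1+\|x_n\|)$.*

(ii) *There is a constant $\gamma_h$ such that every flat sequence satisfies $\limsup\|v_n\|\le\gamma_h$ and $v_n\rightharpoonup0$.*

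**Proof.** Given $z\in H$, choose $r,K>0$ with $\|h(z+e)\|\le K$ for $\|e\|\le r$. Apply monotonicity to $x$ and $z+e$, and take the supremum over such $e$. This gives
$$r\|h(x)\|\le\langle h(x),x-z\rangle+K(\|x-z\|+r)\qquad\forall x\in H.\tag{2.3}$$

For (i), take $(z,m^0)\in\operatorname{gra}M$. By monotonicity of $M$,
$$\langle h(x_n),x_n-z\rangle\le\langle c_n-\rho_nm^0,x_n-z\rangle=O(1+\|x_n\|).$$
Together with (2.3), this bounds both $\|h(x_n)\|$ and $|\langle h(x_n),x_n-z\rangle|$ by $O(1+\|x_n\|)$. The assertions follow, since $m_n=(c_n-h(x_n))/\rho_n$.

For (ii), inequality (2.3) with $z=0$ gives $\limsup\|v_n\|\le K/r$. By (2.2), $\limsup\langle v_n,y\rangle\le0$ for every $y\in H$, so $v_n\rightharpoonup0$. □

## 3. Sensitivity analysis of the solution set

We begin by expressing the failure of surjectivity through the behavior of the two mappings at infinity. Normalizing an unbounded sequence in this way is the usual device of recession analysis, see [1].

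**Theorem 3.1.** *Let $(h,M)$ be a pair and $\rho>0$. Then $\rho\in E(h,M)$ if and only if at least one of the following holds.*

(A) *There are $u\ne0$ and $v$ such that $(u,v)\in\mathcal N(h)$ and $(u,-v/\rho)\in\mathcal N(M)$.*

(B) *There are a flat sequence $(x_n)$ for $h$ and $m_n\in M(x_n)$ such that $\langle m_n,u_n\rangle\to0$ and $\|h(x_n)+\rho m_n\|=o(t_n)$.*

*In case* (A) *the range of $h+\rho M$ lies in a closed half-space. In case* (B) *it has empty interior.*

**Proof.** In case (A), adding the two barrier inequalities shows that $\langle u,\cdot\rangle$ is bounded above on $\operatorname{ran}(h+\rho M)$. In case (B), Lemma 2.4 applies to $a_n=h(x_n)+\rho m_n$ and every $w\in H$.

Conversely, let $w\notin\operatorname{ran}(h+\rho M)$. By Lemmas 2.1(iii) and 2.3, there are $(x_n,m_n)\in\operatorname{gra}M$ with $t_n\to\infty$ such that $c_n=h(x_n)+\rho m_n$ is bounded and $\langle c_n-w,u_n\rangle\le0$. By Lemma 2.5(i), we may pass to a subsequence along which
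$$u_n\rightharpoonup u,\quad v_n\rightharpoonup v,\quad \langle h(x_n),u_n\rangle\to\alpha,\quad\langle m_n,u_n\rangle\to\alpha'.$$
Then $m_n/t_n\rightharpoonup-v/\rho$ and $\alpha+\rho\alpha'\le\langle w,u\rangle$. Passing to the limit in (2.2), we obtain
$$\langle u,h(y)\rangle+\langle v,y\rangle\le\alpha\quad\forall y\in H,$$
$$\langle u,m\rangle-\langle v,y\rangle/\rho\le\alpha'\quad\forall (y,m)\in\operatorname{gra}M .$$
Lemma 2.2, applied to both barriers, gives $\langle u,v\rangle=0$. If $u\ne0$, then (A) holds.

If $u=0$, the first inequality forces $v=0$, and then $\alpha,\alpha'\ge0$. Since $\alpha+\rho\alpha'\le0$, both numbers vanish, and (B) holds. □

**Theorem 3.2.** *Let $(h,M)$ be a pair, $\rho_0>0$ and $w_0\in\operatorname{int}\operatorname{ran}(h+\rho_0M)$. For all $(\rho,w)$ in some neighborhood of $(\rho_0,w_0)$, the sets $S(\rho,w)$ are nonempty and lie in one bounded set. If $h$ is strictly monotone, then*
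$$R^h_{M,\rho}(w)\rightharpoonup R^h_{M,\rho_0}(w_0)\quad\text{as }(\rho,w)\to(\rho_0,w_0).$$

**Proof.** Suppose that the first assertion fails. Then there are $(\rho_n,w_n)\to(\rho_0,w_0)$ such that $S(\rho_n,w_n)$ is empty or contains a point of norm at least $n$. In either case we can choose $(x_n,m_n)\in\operatorname{gra}M$ with $t_n\ge n$ such that
$$c_n=h(x_n)+\rho_nm_n\ \text{ is bounded},\qquad\langle c_n-w_n,u_n\rangle\le0 .$$
In the first case, use Lemma 2.3 with $a^0=h(z)+\rho_nm^0$ for a fixed $(z,m^0)\in\operatorname{gra}M$. In the second case, take $c_n=w_n$.

Put $a_n=h(x_n)+\rho_0m_n=c_n+(\rho_0-\rho_n)m_n$. By Lemma 2.5(i), $\|a_n\|=o(t_n)$ and
$$\langle a_n-w_0,u_n\rangle\le\|w_n-w_0\|+|\rho_0-\rho_n|\,|\langle m_n,u_n\rangle|\to0 .$$
Lemma 2.4 now contradicts the assumption on $w_0$.

For the last assertion, let $(\rho_n,w_n)\to(\rho_0,w_0)$ and $w_n=h(x_n)+\rho_nm_n$ with $m_n\in M(x_n)$. The sequence $(x_n)$ is bounded, and so is $(m_n)$ by Lemma 2.5(i). Hence $h(x_n)+\rho_0m_n\to w_0$. By Lemma 2.1, every weak cluster point of $(x_n)$ lies in the singleton $S(\rho_0,w_0)$. □

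**Corollary 3.1.** *Let $\kappa=\max\{\aleph_0,\dim H\}$. The exceptional set of every pair is a union of at most $\kappa$ relatively closed subsets of $(0,\infty)$.*

**Proof.** For $w\in H$, put
$$E_w=\{\rho>0:w\notin\operatorname{int}\operatorname{ran}(h+\rho M)\}.$$
This set is contained in $E(h,M)$, and it is relatively closed by Theorem 3.2. Let $D\subset H$ be dense and of cardinality $\kappa$. If $\rho\in E(h,M)$, then Theorem 3.1 shows that the interior of $\operatorname{ran}(h+\rho M)$ is not dense, so it misses a point of $D$. Hence $E(h,M)=\bigcup_{w\in D}E_w$. □

## 4. Description of the exceptional set

We use two constructions. The first encodes an $F_\sigma$ set in a supremum of affine functions, much as regular domains of Minkowski space are described by their null support planes [5].

**Lemma 4.1.** *Let $F\subset(0,1)$ be an $F_\sigma$ set, and let $J(\xi,\eta)=(\eta,-\xi)$. There is a strictly monotone Lipschitz mapping $T:\mathbb R^2\to\mathbb R^2$ such that, for $t\in[0,1]$, the mapping $T-tJ$ is onto if and only if $t\notin F$.*

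**Proof.** Write $F=\bigcup_{k\ge1}F_k$ with $F_k$ compact, and put $F_0=\{2\}$. Define
$$\varphi(\xi,\eta)=\sup_{k\ge0,\ s\in F_k}\,(s^2\xi+2s\eta-k),\qquad T(\xi,\eta)=(\varphi(\xi,\eta)+\arctan\xi,\ \eta).$$
Since $s\in[0,2]$ throughout, $\varphi$ is finite and Lipschitz.

Let $p,p'$ be distinct points, and write $\Delta$ for increments between them. The increment $\Delta\varphi$ lies between the minimum and the maximum of $s^2\Delta\xi+2s\Delta\eta$ over $s\in[0,2]$. It therefore equals this expression for some $s$, and
$$\langle T(p)-T(p'),p-p'\rangle=(s\Delta\xi+\Delta\eta)^2+\Delta(\arctan\xi)\,\Delta\xi>0 .$$

The equation $(T-tJ)(\xi,\eta)=(w_1,w_2)$ is equivalent to $\eta=w_2-t\xi$ together with $g(\xi)=w_1$, where
$$g(\xi)=\sup_{k\ge0,\ s\in F_k}\big[(s-t)^2\xi+(2s-t)w_2-k\big]+\arctan\xi .$$
The function $g$ is continuous. The term $s=2$ shows that $g(\xi)\to+\infty$ as $\xi\to+\infty$.

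If $t\in F_k$, then $g\ge tw_2-k-\pi/2$, so $T-tJ$ is not onto. If $t\notin F$, then $\delta_N=\operatorname{dist}(t,\bigcup_{k\le N}F_k)>0$ for every $N$, and
$$g(\xi)\le4|w_2|+\max\{\delta_N^2\xi,\,-N\}\qquad\forall\xi\le0 .$$
Hence $g(\xi)\to-\infty$ as $\xi\to-\infty$. Thus $g$ is onto for every $w_2$, and so is $T-tJ$. □

On any Hilbert space, let
$$\beta(x)=x/\sqrt{1+\|x\|^2}.$$
This is the gradient of the strictly convex function $\sqrt{1+\|x\|^2}$. It is odd, bounded, Lipschitz and strictly monotone.

**Lemma 4.2.** *If $Q$ is a bounded skew-adjoint operator, then $\beta+Q$ is onto if and only if $Q$ is injective.*

**Proof.** Apply Theorem 3.1 to $(\beta,Q)$ with $\rho=1$. There are no flat sequences, because $\langle\beta(x_n),u_n\rangle\to1$ whenever $t_n\to\infty$. The barriers of $\beta$ are the points $(u,0)$, and $(u,0)\in\mathcal N(Q)$ if and only if $Qu=0$. □

The second construction follows the idea by which $F_\sigma$ sets are realized as point spectra, see [10,14].

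**Lemma 4.3.** *Let $\dim H=\kappa$ be infinite, and let $F\subset(0,1)$ be a union of at most $\kappa$ compact sets. There are bounded skew-adjoint operators $Q,J$ on $H$ such that, for $t\in[0,1]$, the operator $Q-tJ$ is injective if and only if $t\notin F$.*

**Proof.** Write $F=\bigcup_\alpha F_\alpha$ with $F_\alpha$ compact and nonempty. In the Sobolev space $X=W^{1,2}(0,1)$, let $k_s\neq0$ represent evaluation at $s$. For $g\in C^1[0,1]$, multiplication by $g$ is a bounded operator $Z_g$ on $X$, and $Z_g^*k_s=g(s)k_s$. Hence
$$Y_\alpha=\overline{\operatorname{span}}\{k_s:s\in F_\alpha\}$$
is invariant under every $Z_g^*$. Let $B_\alpha$ be the restriction of $Z_g^*$ to $Y_\alpha$ for $g(s)=s$.

Every $t\in F_\alpha$ is an eigenvalue of $B_\alpha$. If $t\notin F_\alpha$, choose $g\in C^1[0,1]$ with $g(s)=1/(s-t)$ on $F_\alpha$. The restriction of $Z_g^*$ to $Y_\alpha$ is then a two-sided inverse of $B_\alpha-tI$.

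Put
$$Y=\Big(\bigoplus_\alpha Y_\alpha\Big)\oplus\ell_2(\kappa),\qquad B=\Big(\bigoplus_\alpha B_\alpha\Big)\oplus2I .$$
The operator $B$ is bounded and $\dim Y=\kappa$. If $t\in F$, then $B-tI$ is not injective. If $t\in[0,1]\setminus F$, then both $B-tI$ and $B^*-tI$ are injective. Identify $H$ with $Y\oplus Y$, and take $Q(x,y)=(By,-B^*x)$ and $J(x,y)=(y,-x)$. □

**Theorem 4.1.** *Let $\dim H\ge2$ and $\kappa=\max\{\aleph_0,\dim H\}$. For $E\subset(0,\infty)$, the following are equivalent.*

(i) *$E=E(h,M)$ for some pair $(h,M)$.*

(ii) *$E$ is a union of at most $\kappa$ relatively closed subsets of $(0,\infty)$.*

(iii) *$E=E(h,M)$ for some strictly monotone Lipschitz bijections $h,M:H\to H$.*

*If $H$ is infinite-dimensional, the mappings in* (iii) *can also be taken odd.*

**Proof.** The implication (iii)⇒(i) follows from Lemma 2.1(iii), and (i)⇒(ii) is Corollary 3.1.

Assume (ii). The set $F=\{\rho/(1+\rho):\rho\in E\}$ is a union of at most $\kappa$ compact subsets of $(0,1)$. There are a strictly monotone Lipschitz mapping $T$ and a bounded skew-adjoint operator $J$ on $H$ such that
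$$T-tJ\text{ is onto}\iff t\notin F\qquad(0\le t\le1).\tag{4.1}$$
In finite dimension, use Lemma 4.1 on a plane, extending $T$ by the identity and $J$ by zero on the orthogonal complement. In infinite dimension, use Lemmas 4.2 and 4.3 with $T=\beta+Q$, which is odd.

Put $h=T$ and $M=T-J$. Both mappings are strictly monotone and Lipschitz, and both are onto by (4.1) with $t=0,1$. Finally,
$$h+\rho M=(1+\rho)\Big(T-\frac{\rho}{1+\rho}J\Big),$$
so (4.1) gives $E(h,M)=E$. □

**Remark 4.1.** (a) If $\dim H\ge2$, no proper subset of $(0,\infty)$ can replace $(0,\infty)$ in the definition of $h$-maximal monotonicity, since every singleton is an exceptional set.

(b) In a separable space, the set of $\rho$ for which $h+\rho M$ is onto is a $G_\delta$ set. It can be the set of positive irrationals already in $\mathbb R^2$, but by Baire's theorem it cannot be the set of positive rationals. If $\dim H\ge2^{\aleph_0}$, it can be any subset of $(0,\infty)$.

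(c) If $\dim H=1$, then $v=0$ in condition (A) and condition (B) is impossible. Thus $E(h,M)$ is empty or equal to $(0,\infty)$.

(d) In finite dimension, the mappings in (iii) can be taken real analytic. Convolving $T$ with a Gaussian preserves the Lipschitz property and strict monotonicity, and changes $T$ by a bounded mapping. The barriers are therefore unchanged, and Theorem 3.1 shows that (4.1) still holds.

Although smoothness imposes no restriction, oddness does in finite dimension.

**Theorem 4.2.** *Let $H=\mathbb R^d$. The exceptional sets of pairs $(h,M)$ with both mappings odd are exactly $(0,\infty)$ and the sets having at most $\lfloor d/2\rfloor$ points.*

**Proof.** The barriers of an odd maximal monotone mapping $A$ form a linear subspace. On this subspace the quadratic form $\langle u,v\rangle$ is nonpositive, by Lemma 2.2. By the Cauchy–Schwarz inequality for semidefinite forms, $\mathcal N(A)$ is a linear subspace and
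$$\langle u,v'\rangle+\langle u',v\rangle=0\qquad\forall(u,v),(u',v')\in\mathcal N(A).\tag{4.2}$$

Suppose that $\rho_1,\dots,\rho_k$ are distinct exceptional values and $2k>d$. By Theorem 3.1, there are $p_i\ne0$ and $q_i$ such that
$$(p_i,q_i)\in\mathcal N(h),\qquad(p_i,-q_i/\rho_i)\in\mathcal N(M).$$
Applying (4.2) to $h$ and to $M$ gives
$$\langle p_i,q_j\rangle+\langle p_j,q_i\rangle=0,\qquad\langle p_i,q_j\rangle/\rho_j+\langle p_j,q_i\rangle/\rho_i=0 .$$
Hence $\langle p_i,q_j\rangle=0$ for all $i,j$. Since $\operatorname{dom}h=H$, we also have
$$\sum b_ip_i=0\ \Longrightarrow\ \sum b_iq_i=0.\tag{4.3}$$
If the $q_i$ were linearly independent, the $p_i$ would be independent too, and orthogonality would give $2k\le d$.

We can therefore choose a minimal dependent family $\{q_i\}_{i\in\Gamma}$. Its relation $\sum_{i\in\Gamma}c_iq_i=0$ has all $c_i\ne0$ and is unique up to a scalar. For $\sigma>0$ different from all the $\rho_i$, put
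$$b_i=\frac{c_i}{1/\rho_i-1/\sigma},\qquad u=\sum_{i\in\Gamma}b_ip_i,\qquad v=\sum_{i\in\Gamma}b_iq_i .$$
Then $(u,v)\in\mathcal N(h)$. Since $\sum_{i\in\Gamma} b_iq_i/\rho_i=v/\sigma$, we also have $(u,-v/\sigma)\in\mathcal N(M)$.

Suppose that $u=0$. By (4.3), $(b_i)$ is proportional to $(c_i)$. As the $\rho_i$ are distinct, $\Gamma$ has one element, and then $u=b_ip_i\neq0$, a contradiction. Thus (A) holds at $\sigma$, and $E(h,M)=(0,\infty)$.

Conversely, $E(\beta,\beta)=(0,\infty)$. Given $\rho_1,\dots,\rho_k$ with $2k\le d$, choose $k$ mutually orthogonal planes. On the $i$th plane put $h=\beta+\rho_iJ$ and $M=\beta-J$, with $J$ as in Lemma 4.1. On the orthogonal complement put $h=M=I$. By Lemma 4.2, the exceptional set of this direct sum is $\{\rho_1,\dots,\rho_k\}$. □

**Remark 4.2.** Oddness of $M$ alone is not enough. In Lemma 4.1, the linear mapping $M=-J$ satisfies $E(T,M)\cap(0,1)=F$.

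## 5. Mappings for which one value of $\rho$ suffices

We say that *one value suffices* for a pair $(h,M)$ if $E(h,M)$ is empty or equal to $(0,\infty)$.

**Theorem 5.1.** *Let $h:H\to H$ be continuous and monotone. The following are equivalent.*

(i) *One value suffices for $(h,M)$ for every maximal monotone $M$.*

(ii) *One value suffices for $(h,L)$ for every invertible bounded linear monotone operator $L$.*

(iii) *Both of the following hold:*

- (a) *if $(u,v)\in\mathcal N(h)$, then $(u,\tau v)\in\mathcal N(h)$ for all $\tau>0$;*
- (b) *every flat sequence satisfies $\|h(x_n)\|=o(\|x_n\|)$.*

*If $h$ is Lipschitz, they are also equivalent to*

(iv) *$h+L$ is onto for every invertible bounded linear monotone operator $L$.*

**Proof.** The implication (i)⇒(ii) is clear.

*Step 1: (iii) implies (i).* Let $\rho\in E(h,M)$ and $\sigma>0$. If (A) holds at $\rho$ with $(u,v)$, then by (a) it holds at $\sigma$ with $(u,\sigma v/\rho)$. If (B) holds at $\rho$, then (b) gives $\|h(x_n)\|=o(t_n)$ and hence $\|m_n\|=o(t_n)$. So (B) holds at $\sigma$ with the same sequences. In both cases $\sigma\in E(h,M)$.

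*Step 2: (ii) implies (a).* Let $(u,v)\in\mathcal N(h)$ with $v\ne0$. Then $u\neq0$. Let $P$ be the orthogonal projection onto $u^\perp$, and put
$$Qx=\frac{\langle u,x\rangle v-\langle v,x\rangle u}{\|u\|^2},\qquad L=P-Q .$$
The operator $Q$ is skew-adjoint and $Qu=v$, so $L$ is monotone. If $Lx=0$, then $Px=0$, so $x=cu$ and $0=Lx=-cv$. Thus $L$ is injective. Since $L-I$ has finite rank, $L$ is invertible.

We have $\mathcal N(L)=\mathbb R(u,-v)$. Condition (B) never holds for $(h,L)$, because $u_n\rightharpoonup0$ implies $\langle Lx_n,u_n\rangle=t_n\|Pu_n\|^2\to\infty$. By Theorem 3.1,
$$\tau\in E(h,L)\iff(u,\tau v)\in\mathcal N(h)\ \text{ or }\ (-u,-\tau v)\in\mathcal N(h).$$
In particular, $1\in E(h,L)$. By (ii), every $\tau>0$ is exceptional. For $\tau\ne1$, the second alternative would make $(0,(1-\tau)v)$ a barrier of $h$, which is impossible. This proves (a).

*Step 3: (ii) implies (b).* Suppose that (b) fails. By Lemma 2.5(ii), after passing to a subsequence there is a flat sequence with $v_n\rightharpoonup0$ and $\|v_n\|\to\gamma\in(0,\infty)$. Also $\langle u_n,v_n\rangle\to0$.

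The projections of $u_n$ and $v_n$ onto any fixed finite-dimensional subspace tend to zero. We can therefore choose a further subsequence, inductively, so that the Gram–Schmidt process applied to $u_1,v_1,u_2,v_2,\dots$ gives an orthonormal sequence $e_1,f_1,e_2,f_2,\dots$ with
$$\|u_n-e_n\|\le2^{-n},\qquad\|v_n-\gamma f_n\|\le2^{-n}.$$
Let $W$ be its closed span. Define bounded operators on $W$ by
$$Ue_n=u_n,\qquad Uf_n=f_n,$$
$$De_n=e_n/t_n,\qquad Df_n=f_n/t_n,$$
$$Qe_n=\gamma f_n,\qquad Qf_n=-\gamma e_n .$$
The Hilbert–Schmidt norm of $U-I$ is less than $1$, so $U$ is invertible. The operator $G=DU^{-1}$ is compact and injective, and $Gx_n=e_n$. The operator $Q$ is skew-adjoint and invertible on $W$.

Put $L=G^*G-Q$ on $W$ and $L=I$ on $W^\perp$. Then $\langle Lx,x\rangle>0$ for $x\ne0$. Being an injective compact perturbation of an invertible operator, $L$ is invertible. Moreover,
$$\|h(x_n)+Lx_n\|=\|t_n(v_n-Qu_n)+G^*e_n\|=o(t_n),\qquad\langle Lx_n,u_n\rangle=1/t_n\to0 .$$
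Thus (B) holds at $\rho=1$, and $1\in E(h,L)$.

Now let $\rho>\gamma_h\|L^{-1}\|$. Condition (A) fails at $\rho$, because $\mathcal N(L)=\{(0,0)\}$. If (B) held along some flat sequence $(x_n')$, then $v_n'+\rho Lu_n'\to0$. Lemma 2.5(ii) would give $\rho/\|L^{-1}\|\le\gamma_h$, a contradiction. Hence $\rho\notin E(h,L)$, which contradicts (ii).

*Step 4: the Lipschitz case.* Let $h$ be Lipschitz and let $L$ be as in (iv). For large $\rho$, the mapping $x\mapsto\rho^{-1}L^{-1}(w-h(x))$ is a contraction for every $w$, so $h+\rho L$ is onto. Thus (ii) implies (iv).

Conversely, if (a) or (b) fails, the constructions in Steps 2 and 3 give, without using (ii), an invertible bounded monotone $L$ with $1\in E(h,L)$. Thus (iv) implies (iii). □

**Corollary 5.1.** *If $h$ is continuous and monotone and $\|h(x)\|=o(\|x\|)$ as $\|x\|\to\infty$, then one value suffices for every maximal monotone $M$. If $\dim H\geq 2$, the growth condition cannot be weakened to $O(\|x\|)$.*

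**Proof.** Condition (b) is immediate. If $(u,v)$ is a barrier of $h$, then $\langle v,y\rangle\le C+\|u\|\,\|h(y)\|$ for all $y$. Taking $y=\tau v$ and letting $\tau\to\infty$ gives $v=0$, so (a) holds. The last assertion follows from Theorem 4.1. □

For comparison, we record what the method of Brézis and Haraux [7] gives.

**Proposition 5.1.** *One value suffices for a pair $(h,M)$ if $h$ or $M$ is rectangular. In particular, this holds for $M=\partial\varphi$ as in Special case* (II).

**Proof.** Let $w\notin\operatorname{ran}(h+\rho M)$. By Lemma 2.3, there are bounded $c_n\in(h+\rho M)(x_n)$ with $t_n\to\infty$ and $\langle c_n-w,x_n\rangle\le0$.

Let $p=h(y)+\rho m$, where $y\in\operatorname{dom}M$ and $m\in M(y')$ for some $y'$. Take $y''=y'$ if $h$ is rectangular, and $y''=y$ otherwise. Rectangularity of one mapping and monotonicity of the other show that $\langle c_n-p,x_n-y''\rangle$ is bounded below. Hence $\sup_n\langle p-w,x_n\rangle<\infty$.

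Fix $\sigma>0$ and $(z,m^0)\in\operatorname{gra}M$. Put $\tau=\sigma/\rho$ and $w'=(1+\tau)w-\rho m^0-\tau h(z)$. For $(y,m)\in\operatorname{gra}M$,
$$h(y)+\sigma m-w'=(h(y)+\rho m^0-w)+\tau(h(z)+\rho m-w).$$
Thus $\sup_n\langle q-w',x_n\rangle<\infty$ for every $q\in\operatorname{ran}(h+\sigma M)$. If this range were $H$, then $(x_n)$ would be weakly bounded, which is impossible. □

**Remark 5.1.** The class of mappings $h$ in Theorem 5.1 is strictly larger than the class of continuous rectangular mappings, even among linear operators. Every compact strictly monotone linear $h$ satisfies (a), since $\mathcal N(h)=\{(0,0)\}$, and satisfies (b) by compactness. Consider
$$h=\bigoplus_{k\ge1}(k^{-3}I+k^{-1}J)\quad\text{on }\bigoplus_{k\ge1}\mathbb R^2,$$
with $J$ as in Lemma 4.1. A bounded linear monotone operator is rectangular if and only if $\langle hx,x\rangle\ge c\|hx\|^2$ for some $c>0$ and all $x$; see [7] and [4, Proposition 5.1]. The operator above is compact and strictly monotone, but on the $k$th plane it satisfies $\langle hx,x\rangle\le k^{-1}\|hx\|^2$. It is therefore not rectangular, although one value of $\rho$ suffices for it with every maximal monotone $M$.
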